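# The Unavoidable Risk of Learning Regions of Attraction under Small Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms explore the region of attraction (ROA) of an unknown system without leaving it. If noise affects only the measurements, more data make the probability of failure arbitrarily small. We show that process noise imposes a limit, and we determine it. We consider nonlinear systems in any dimension, with nondegenerate additive Brownian noise of size $\sigma\to0$, a continuously observed state, and a drift in a known Hölder ball of order $s>1$. The most likely escape from the ROA is assumed to pass through a single hyperbolic saddle. No Lyapunov function or gradient structure is required.

Let $\mathcal T$ be the typical time until the closed loop leaves its ROA. With a sufficiently strong bounded input on every state, an experiment that fails with probability at most $e^{-\Lambda}$ can estimate $\mathcal T$ within a factor $1+o(1)$, locally uniformly in the drift, if and only if $\Lambda=o((\log\mathcal T)^{s/(s+1)})$. The experiment lasts only a time polynomial in $\log\mathcal T$. For $\log(1/\sigma)\ll\Lambda\ll\sigma^{-2}$, the boundary near the saddle can be located to order $(\sigma^2\Lambda)^s$ and no better. Learning by observation alone requires strictly more risk, and we determine its worst-case exponent.

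## I. Introduction

The ROA of an equilibrium consists of the states from which a given controller recovers the system. Berkenkamp, Moriconi, Schoellig, and Krause [1] showed how to enlarge an estimate of this set through experiments that remain inside it. In their model, noise corrupts measurements but does not move the state, so the user may prescribe any failure probability.

Noise that moves the state has two consequences. First, the closed loop eventually leaves its ROA, so a statement about safety must say how long this takes. Second, experiments near the boundary carry a risk that data cannot remove. We ask how much risk must be accepted in order to learn how safe a system is.

*Related work:* The expansion of certified safe sets was developed in [1]–[3]. Prajapat et al. [4] explore unknown dynamics without resets under bounded disturbances, down to a tolerance set by the disturbance bound. Brogat-Motte et al. [5] safely learn controlled stochastic dynamics using additive confidence bounds on safety probabilities. These works do not determine exponentially small failure rates to relative accuracy, or the risk needed to do so.

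Estimating a failure rate by counting failures takes as long as the system survives [6]. Extreme value theory extrapolates from near misses instead [7], and Thompson and Sieber [8] predict escapes by fitting a normal form to earlier data. For known dynamics, small-noise escape is described in [9], the exponential exit law in [10], and non-gradient prefactors in [11]. Maier and Stein [12] showed that the eigenvalue ratio at the saddle governs the exit location. We also use Khasminskii's cycle decomposition [13] and the two-point method for lower bounds [14].

*Our contribution:* Under the assumptions of Sec. II, we determine when the lifetime $\mathcal T$ can be learned at risk $\exp(-(\log\mathcal T)^a)$. Below, $\lambda$ is the unstable rate at the saddle and $\mu$ is the weakest stable rate.

| Experiment | Possible if | Impossible if | Duration |
|---|---|---|---|
| Strong bounded input | $a<\frac{s}{s+1}$ | $a\ge\frac{s}{s+1}$ | $(\log\mathcal T)^{O(1)}$ |
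| No input, $\mu\ge\lambda$ | $a<\frac{s-1}{s+1}$ | $a\ge\frac{s-1}{s+1}$ | $\mathcal T^{1-o(1)}$ |
| No input, $\mu<\lambda$ | $a<\frac{s-1}{s+\lambda/\mu}$ | $a>\frac{s-1}{s+\lambda/\mu}$, for some planar systems | $\mathcal T^{1-o(1)}$ |

The first two rows hold at every system that satisfies the assumptions. Approaching the boundary under feedback is thus both faster and safer than waiting for the same information. The proofs need no formula for $\mathcal T$. They compare two models along a typical failing trajectory.

## II. Problem Statement

We consider the system
$$dX_t=(b(X_t)+u_t)\,dt+\sigma\,dW_t,\qquad X_0=0,\tag{1}$$
in $\mathbb R^q$, where $W$ is a standard Brownian motion and $\sigma$ is known. The drift $b$ is the unknown closed loop, written $f_\pi+g_\pi$ in [1]. The input $u$ is available only during the experiment.

**Assumption 1.** The drift belongs to the class $\mathcal F$ of models $\tilde b$ with $\tilde b(0)=0$ and Hölder norm $\|\tilde b\|_{C^s}\le B$. The constants $s>1$ and $B$ are known, and $\|b\|_{C^s}<B$.

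In particular $|\tilde b|\le B$. Convergence of models means local $C^1$ convergence, under which $\mathcal F$ is compact.

Fix a bounded open set $\mathcal X\ni0$. The ROA $\mathcal R(\tilde b)$ is the interior of the set of states whose noise-free orbits stay in $\mathcal X$ and converge to $0$. A *failure* occurs at the first exit time $\tau$ from the ROA. The *lifetime* $\mathcal T(\tilde b)$ is the $(1-1/e)$-quantile of $\tau$ when $u=0$.

The action of a path $\psi$ is $\frac12\int|\dot\psi-b(\psi)|^2dt$. Let $V(x)$ be the infimum of the action over paths from $0$ to $x$. This function is continuous and does not increase along orbits. Set
$$V^*=\min_{\partial\mathcal R(b)}V,\qquad K=\overline{\{V<V^*\}}.$$

**Assumption 2.** The matrix $Db(0)$ is Hurwitz. The set $K$ meets $\partial\mathcal R(b)$ only at a hyperbolic equilibrium $x^*\in\mathcal X$. Its unstable manifold is one-dimensional, and exactly one of the two branches lies in $\mathcal R(b)$.

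Let $\lambda>0$ be the unstable eigenvalue of $A=Db(x^*)$. Let $-\mu$ be the largest real part of the other eigenvalues, with $\mu=\infty$ if $q=1$. Put $m=\min(\lambda,\mu)$. The learner knows neither $V$ nor $x^*$.

**Assumption 3.** An experiment observes $X$ continuously, applies an adapted input with $|u_t|\le\bar u$, and stops in a fixed compact neighborhood $\mathcal S_0\subset\mathcal R(b)$ of the origin.

The *risk* of an experiment is the probability of a failure before it stops. We ask for risk at most $e^{-\Lambda}$, where $\sigma\to0$ and
$$\log(1/\sigma)\ll\Lambda\ll\sigma^{-2}.\tag{2}$$

To exclude estimators tailored to one system, we allow the true drift to be any family $b_\sigma\to b$ in $\mathcal F$. Experiments *learn the lifetime* if, for every such family, their output satisfies $\hat{\mathcal T}/\mathcal T(b_\sigma)\to1$ in probability. Lemma 2 shows that $\log\mathcal T\sim V^*/\sigma^2$.

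## III. Small-Noise Dynamics

In this section and the next, $u=0$. Limits are taken along sequences $\sigma\to0$, and models may depend on $\sigma$. Set $H=\sigma^{-5}$.

### A. Standard estimates

Call the noise *quiet* if $\sigma|W_t-W_{t'}|\le c_0$ whenever $|t-t'|\le1$. For fixed $c_0$, it is quiet on $[0,H]$ except with probability $e^{-c/\sigma^2}$.

Suppose that $\tilde b\to b_\infty$ and that $Db_\infty(0)$ is Hurwitz. We use three standard facts [9, Ch. 3–4], in which $V$, $V^*$, and the action refer to $b_\infty$.

* **(F1)** Fix a compact subset of $\mathcal R(b_\infty)$ and a tolerance. For small $c_0$ and $\sigma$, every path from this set with quiet noise stays within the tolerance of its $b_\infty$-orbit. The set also lies in $\mathcal R(\tilde b)$.
* **(F2)** Let $v<v'<V^*$ and $t\ge1$. For small $\sigma$, a path from $|x|\le\sigma$ leaves $\{V<v'\}$ by time $t$ with probability at most $te^{-v/\sigma^2}$.
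* **(F3)** Any fixed tube around a finite path of action $I$ is followed with probability at least $e^{-(I+o(1))/\sigma^2}$.

Fact (F1) follows from Gronwall's inequality and local stability. The others are the large deviation bounds, which convergence of the drift does not affect. For (F2), sum over time windows. An escaping path either stays away from the origin for a long fixed time or travels from near the origin to $\{V=v'\}$ within that time, and both cost more than $v$.

Call the sequence $\tilde b$ *admissible* if $b_\infty=b$ on $K$. A path from $0$ of action below $V^*$, for either drift, cannot leave $\{V<V^*\}$. Hence $b_\infty$ and $b$ have the same $V^*$, the same $K$, and the same Jacobians at $0$ and $x^*$. Moreover, $K\setminus\{x^*\}\subset\mathcal R(b_\infty)$.

Since $K$ is closed and forward invariant, it contains the unstable branch on any side from which it accumulates at $x^*$. By Assumption 2 there is exactly one such side, which we call *inner*. Admissible limits form a compact set, so the neighborhoods below can be chosen independently of the sequence.

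### B. Coordinates at the saddle

Let $n$ be the unit left eigenvector of $A$ for $\lambda$ that points to the inner side. Write $\xi=n\cdot(x-x^*)$, and let $z$ be the stable component of $x-x^*$.

Fix a small $\varepsilon>0$, and measure $z$ in a Euclidean norm in which $A$ contracts at rate at least $m-\varepsilon$. Constants that multiply powers of $\varepsilon$ never depend on $\varepsilon$. Let $U=\{|\xi|<\eta,\ |z|<\eta\}$.

For small $\eta$ and $\sigma$, the Jacobian of an admissible $\tilde b$ is as close to $A$ as we wish on the doubled box $2U$. The model then has one equilibrium $\tilde x\to x^*$ there, and the flow enters through the $z$-faces. The local stable manifold $\Sigma$, or *separatrix*, is a $C^1$ graph $\xi=\Gamma(z)$. The function $y=\xi-\Gamma(z)$ satisfies
$$|\nabla y-n|\le\varepsilon,\qquad \tilde b\cdot\nabla y=\tilde\lambda(x)\,y,\qquad|\tilde\lambda-\lambda|\le\varepsilon.\tag{3}$$
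Indeed, $\tilde b\cdot\nabla y$ vanishes on $\Sigma$, and its $\xi$-derivative is close to $\lambda$.

The separatrix lies outside $\mathcal R(\tilde b)$. For small $\eta$, the inner half $2U\cap\{y>0\}$ lies inside, because its orbits pass close to a fixed point of the inner branch, where (F1) applies.

To use Itô's formula, convolve $y$ with an even smooth kernel of radius $\sigma$, and let $Y_t$ be the result evaluated at $X_t$. Then $|Y_t-y(X_t)|\le\varepsilon\sigma$, and
$$dY=\big[\lambda Y+O(\varepsilon)(|Y|+\sigma)\big]dt+\sigma\,n_t\cdot dW,\qquad|n_t-n|\le\varepsilon.\tag{4}$$
The Itô correction is $O(\varepsilon\sigma)$ by (3). So is the error from moving $\tilde b$ inside the convolution, since
$$(\tilde b(x)-\tilde b(x'))\cdot\nabla y(x')=n\cdot A(x-x')+O(\varepsilon\sigma)$$
and the linear term averages to zero.

By (4), the drift of $Y^2$ is at least $\sigma^2/2$. The exit time from $U\cap\{|Y|<r\}$ therefore has mean $O(r^2/\sigma^2)$ and, by the Markov property, an exponential tail on that scale.

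**Lemma 1.** *Let $h(x)$ be the probability of hitting $\Sigma$ before leaving $U$. On the inner half of $U$,*
$$h\le C\exp\big(-(\lambda-C\varepsilon)Y^2/\sigma^2\big).$$
*On the inner half of a fixed ball $B(x^*,\rho_1)$, also*
$$h\ge c_\varepsilon\exp\big(-(\lambda+C\varepsilon)Y^2/\sigma^2\big).$$

*Proof.* For $Y\ge\sigma$, the drift of $e^{-kY^2/\sigma^2}$, divided by its value, is
$$2k\frac{Y^2}{\sigma^2}\big(k-\lambda+O(\varepsilon)\big)-k|n_t|^2.$$
For $k=\lambda-C\varepsilon$ this is negative, and stopping at $Y=\sigma$ gives the upper bound.

For $k=\lambda+C\varepsilon$ it is nonnegative when $Y\ge\sigma/\sqrt\varepsilon$. Stop at that level, at $\xi=\eta$, or at $|z|=3\eta/4$. At the second boundary the function is at most $e^{-c/\sigma^2}$. The third is reached with probability at most $e^{-c/\sigma^2}$, since this requires noise that is not quiet or a stay longer than $H$. For small $\rho_1$, both contributions are negligible against the initial value. Finally, from $Y\le\sigma/\sqrt\varepsilon$, equation (4) gives a probability of at least $c_\varepsilon$ of hitting $\Sigma$ in unit time. ∎

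### C. Cycles

A *cycle* starts at $|x|\le\sigma$ and ends at the first time $\zeta$ at which $|X|=\sigma$ after reaching $|X|=2\sigma$. Define
$$p(x)=P_x(\tau<\zeta),\qquad D(x)=E_x[\tau\wedge\zeta\wedge H]\in[c,H].$$

After rescaling space by $\sigma$, the drift is bounded on the ball of radius $2$. By Harnack's inequality [15, Thm. 8.20], an event determined by the path after it reaches $|X|=2\sigma$ has comparable probabilities from all starting points. In particular, $\sup p\le C\inf p$. All estimates for cycles are uniform in the starting point.

Let $\theta$ be the hitting time of the closed ball of radius $\rho$ around $x^*$, where $\rho$ is small compared with $\rho_1$.

**Lemma 2.** *The following hold along an admissible sequence.*

1. *$p=\exp(-(V^*+o(1))/\sigma^2)$.*
2. *Except with probability $o(p)$, a cycle has $\tau\wedge\zeta\le H$ and remains in a fixed compact set $K_\rho\subset\mathcal R(b)$ until $\theta\wedge\zeta$. If it fails, then $\theta<\tau$, $Y_\theta\ge c$, and after $\theta$ it hits $\Sigma$ before leaving $U$.*
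3. *Consider the chain of starting points, restarted at $0$ after a cycle that fails or exceeds $H$. Let $\nu$ be its invariant law. Then $\mathcal T\sim\nu(D)/\nu(p)$, and $\tau/\mathcal T$ is asymptotically exponential with mean one.*

*Proof.* The expected number of cycles begun by time $t$ is at most $C(1+t)$. Thus
$$P_0(\text{a cycle begun by time }t\text{ fails})\le C(1+t)\sup p.\tag{5}$$
There are paths that cross $\Sigma$ with action arbitrarily close to $V^*$. Together, (F3) and (5) give the lower bound in part 1.

Let $K_\rho$ be a thin closed neighborhood of $K$ with the open ball $B(x^*,\rho)$ removed. To leave it before $\theta\wedge H$, a path must first leave $\{V<v'\}$. By (F1) and the invariance of $K$, it must then receive noise that is not quiet. By (F2), this has probability at most $He^{-(v+c)/\sigma^2}$, where $c$ does not depend on $v$. This is $o(p)$ for $v$ close to $V^*$. Also, $y\ge c$ on $K_\rho\cap\partial B(x^*,\rho)$.

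After $\theta$, a path with quiet noise either hits $\Sigma$ inside $U$ or leaves through $\xi=\eta$. In the latter case it remains in a compact subset of the ROA, by (F1). The noise fails to be quiet with conditional probability at most $e^{-c/\sigma^2}$, where $c$ does not depend on $\rho$. This is negligible against the conditional failure probability, which is at least $c_\varepsilon e^{-C\rho^2/\sigma^2}$ by Lemma 1.

From a compact subset of the ROA, a window of length $\sigma^{-1}$ ends the cycle with probability at least $c$, since local stability brings the state within $O(\sigma)$ of the origin. The mean exit time from $U$ is $O(\sigma^{-2})$. Hence the paths described above exceed $H$ with probability at most $e^{-c\sigma^{-3}}$. This proves part 2, and (F2) completes part 1.

By Harnack's inequality, the restarted chain contracts total variation by a fixed factor. Let $j\to\infty$ with $j\nu(p)\to0$. From any initial state, $j$ cycles then contain a restart with probability $(1+o(1))j\nu(p)$. The number of cycles until the first restart, multiplied by $\nu(p)$, is therefore asymptotically exponential. By part 2, that restart is a failure with probability tending to one.

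Finally, $j$ truncated cycles have total duration with mean $j\nu(D)+O(H)$ and variance $O(jH^2)$. Since $1/\nu(p)\gg H^2$, part 3 follows. ∎

## IV. Comparing Failure Rates

In this section, we describe a failing cycle and then change the model along it. A property holds for a *typical failure* if its probability, conditional on $\tau<\zeta$, tends to one. Time is now measured from $\theta$.

Write $E\lesssim E'$ if $E\le\sigma^{-C\varepsilon^{1/3}}E'$ for small $\sigma$, and $E\approx E'$ if this holds in both directions. Set $\ell=\log^{1/8}(1/\sigma)$.

**Lemma 3.** *Let the model be admissible, and let $\phi$ be predictable with $|\phi|\le1$. For a typical failure, there is an integer $J\le\tau$ with the following properties.*

*(a) For $j<J$ and $t\in[j,j+1]$,*
$$Y_t=(1+O(\varepsilon^{1/3}))\,Y_je^{-\lambda(t-j)},$$
$$\sigma\int_j^t\phi\cdot dW=-2\lambda\int_j^tY\,\phi\cdot n\,dt'+O(\varepsilon^{1/3})Y_j.$$

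*(b) $Y_J\asymp\sigma\ell$ and $\tau-J\le\ell^7$. On $[J,\tau]$, we have $|Y_t|\le\sigma\ell^2$ and $|\int_J^t\phi\cdot dW|\le\ell^6$.*

*(c) $Y_t\approx e^{-\lambda t}$ for $t\le J$, and $e^{-\lambda\tau}\approx\sigma$. Until $\tau$, the path stays within $C_\varepsilon\rho$ of $x^*$, and $|X_t-\tilde x|\lesssim e^{-mt}$.*

*The integral bounds also hold for the coordinates of $W$.*

*Proof.* By Lemma 2, we may condition on the event $F$ of hitting $\Sigma$ before leaving $U$. Let $J$ be the first integer with $Y_J\le\sigma\ell$.

Consider a block $j<J$, conditionally on its past. Stop it at the earliest time $S$ among $j+1$, the exit from $U$, and the exit of $Y$ from $(e^{-2\lambda}Y_j/2,\,2Y_j)$. Let $Q$ be the law under which
$$\sigma\,dW=\sigma\,d\tilde W-2\lambda Yn_t\,dt,$$
with $\tilde W$ a Brownian motion. Girsanov's theorem and Itô's formula for $Y^2$ give
$$\log\frac{dP}{dQ}\le\frac{\lambda(Y_S^2-Y_j^2)+C\varepsilon Y_j^2}{\sigma^2}.$$
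For any event $E$ determined by time $S$, Lemma 1 then yields
$$P(E\mid F)=\frac{E_P[1_E\,h(X_S)]}{h(X_j)}\le C_\varepsilon e^{C\varepsilon Y_j^2/\sigma^2}Q(E).\tag{6}$$

Let $E$ be the event that the integral of $\phi$, of $n_t$, or of a coordinate vector against $\sigma\,d\tilde W$ exceeds $\varepsilon^{1/3}Y_j$ in absolute value before $S$. Then $Q(E)\le C\exp(-c\varepsilon^{2/3}Y_j^2/\sigma^2)$. For small $\varepsilon$, (6) is therefore at most $C_\varepsilon e^{-c_\varepsilon Y_j^2/\sigma^2}$.

Under $Q$, the drift of $Y$ is $(-\lambda+O(\varepsilon))Y$. Outside $E$, we obtain $S=j+1$ and (a). Variation of constants in the stable coordinates gives
$$|X_t-\tilde x|\le C_\varepsilon\Big(\rho e^{-(m-C\varepsilon)t}+\sum_{i\le t}e^{-(m-C\varepsilon)(t-i)}Y_i\Big).\tag{7}$$
For small $\rho$, the next block thus starts where Lemma 1 applies. The $Y_j$ decrease geometrically and exceed $\sigma\ell$, so the exceptional probabilities sum to $o(1)$.

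At time $J$ we have $h\ge c_\varepsilon e^{-C\ell^2}$. Each of the following events has probability negligible against this bound:

* Reaching $Y=\sigma\ell^2$ and then hitting $\Sigma$ inside $U$ has probability at most $Ce^{-c\ell^4}$.
* Remaining below that level for time $\ell^7$ without failing has probability at most $e^{-c\ell^3}$.
* An integral exceeding $\ell^6$ during that time has probability at most $Ce^{-c\ell^5}$.

This proves (b). Since $\ell^7=o(\log(1/\sigma))$, part (c) follows from (a), (b), and (7), with $Y_i$ replaced by $\sigma\ell^6$ for $i\ge J$. ∎

Now take two admissible models $b_1,b_2$, and put $g=b_2-b_1$. Subscripts indicate the model. Along a path of $b_1$, the likelihood ratio of $b_2$ is given by
$$\log Z=\frac1\sigma\int g(X)\cdot dW-\frac1{2\sigma^2}\int|g(X)|^2dt.\tag{8}$$

The separatrix also moves. Along the $b_1$-orbit $x_t$ of a point $x\in\Sigma_1$, equation (3) gives $\dot y_2=\tilde\lambda_2y_2-\nabla y_2\cdot g$. Since $y_2$ remains bounded,
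$$y_2(x)=\int_0^\infty e^{-\int_0^t\tilde\lambda_2}\,(\nabla y_2\cdot g)(x_t)\,dt.\tag{9}$$

Set $M=2s+8$. Two models *agree on* a closed set $G$ if $|g|\le3\sigma^M$ within distance $\sigma^2$ of $G$. Let $\gamma$ be the exit time from $G$.

**Lemma 4.** *If two models in $\mathcal F$ agree on $G$, then*
$$|g(x)|\le C\big(\sigma^2+\operatorname{dist}(x,G)\big)^s.\tag{10}$$
*Over a duration $H$, the time spent in $G$ contributes at most $\sigma$ in absolute value to (8), except with probability $e^{-\sigma^{-4}}$.*

*Proof.* The Taylor polynomial of $g$ at a point of $G$ is $O(\sigma^{2s})$ on a ball of radius $\sigma^2$. By equivalence of norms on polynomials, its coefficients of degree $k$ are $O(\sigma^{2(s-k)})$. This gives (10). The martingale in the second claim has quadratic variation at most $9\sigma^{2M-2}H\le9\sigma^{13}$, so the exponential martingale inequality applies. ∎

**Lemma 5.** *Let $b_1,b_2$ be admissible, and let $L$ be a constant. Suppose that a typical failure of $b_1$ has $\log Z\ge L-o(1)$ over the whole cycle up to $\tau$, and $y_2(X_\tau)\le o(\sigma)$. Then*
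$$p_2\ge(1-o(1))\,e^Lp_1.$$
*If the models also agree on a set with $P_1(\gamma<\zeta)\le\sigma^7$, then $\mathcal T_1\ge(1-o(1))e^L\mathcal T_2$.*

*Proof.* Under $b_2$, these paths have probability at least $(1-o(1))e^Lp_1$. If $y_2(X_\tau)\le0$, they have already crossed $\Sigma_2$, because $y_2(X_\theta)>0$.

Otherwise $0<y_2(X_\tau)\le\omega\sigma$, with $\omega\to0$. Restart time there and compare with the noise-free orbit. By (3), for $t\le\omega$,
$$y_2(X_t)\le\sigma\Big(C\omega+n\cdot W_t+C\varepsilon\sup_{t'\le t}|W_{t'}|\Big).$$
By Blumenthal's zero-one law, the sum of the last two terms is almost surely negative at arbitrarily small times. By Brownian scaling, it falls below $-C\omega$ before time $\omega$ with probability tending to one. The path then crosses $\Sigma_2$, which proves the first claim.

For the second, Pinsker's inequality shows that the laws of a cycle stopped at $H$ differ by $O(\sigma^6)$ in total variation. The same holds for the restarted chains and, by contraction, for $\nu_1$ and $\nu_2$. Thus $\nu_2(D_2)=\nu_1(D_1)+O(H\sigma^6)$. Harnack's inequality gives $\nu_2(p_1)\sim\nu_1(p_1)$. Now apply part 3 of Lemma 2. ∎

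## V. Active Learning

We first construct a confidence set. Tile the unit neighborhood of $\mathcal X$ with cubic cells of side $\sigma^{M+1}$. A cell $I$, with center $x_I$, becomes *full* when the path has spent time $\sigma^{-2M-2}$ in it. At that moment, record
$$\bar b_I=\sigma^{2M+2}\int1_I(X_t)\,(dX_t-u_t\,dt).$$
The set of remaining models is
$$\mathcal M=\{\tilde b\in\mathcal F:\ |\tilde b(x_I)-\bar b_I|\le\sigma^M\text{ for all full }I\}.$$

The error in $\bar b_I$ consists of a term $O(\sigma^{M+1})$ and a martingale whose coordinates have quadratic variation at most $\sigma^{2M+4}$. There are polynomially many cells. Hence the true drift belongs to $\mathcal M$ at all times, except with probability $e^{-\sigma^{-3}}$. If all cells within $\sigma^2$ of a set $G$ are full, any two members of $\mathcal M$ agree on $G$.

Set $w=2\sigma^2\Lambda$. A cell is *certified* if it contains the origin, or if its closed $w$-neighborhood lies in $\mathcal R(\tilde b)$ for every $\tilde b\in\mathcal M$. The state tracks a reference $x^{\rm ref}$, moving at speed at most one, through the input
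$$u=-\bar u\,\frac{X-x^{\rm ref}}{\max(|X-x^{\rm ref}|,\sigma^2)}.$$

> **Algorithm 1: Safe exploration under process noise**
>
> 1. Let $G$ be the connected component of the origin in the union of the certified cells.
> 2. If every cell within $\sigma^2$ of $G$ is full, move the reference through $G$ to the origin. Stop, and output $\mathcal T(\tilde b)$ for any $\tilde b\in\mathcal M$.
> 3. Otherwise, choose such a cell that is not full. Move the reference along a shortest chain of cells in $G$ to within $\sigma^2$ of it.
> 4. Hold the reference until the cell is full. Update $\mathcal M$ and repeat.

**Theorem 1.** *Under Assumptions 1–3 and (2), let $\bar u\ge B+2$, and let the true drift be $b_\sigma\to b$. For small $\sigma$, the following hold jointly with probability at least $1-e^{-\Lambda}$.*

*(i) Algorithm 1 stops within time $\sigma^{-C}$ without a failure.*

*(ii) The final set $G$ contains any prescribed compact subset of $\mathcal R(b)$. In a fixed neighborhood of the saddle, the separatrix of every remaining model lies within $C(\sigma^2\Lambda)^s$ of the true one.*

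*(iii) If $\Lambda=o(\sigma^{-2s/(s+1)})$, every remaining model has lifetime $(1+o(1))\mathcal T(b_\sigma)$.*

*Proof.* (i) Rescale time and the tracking error by $\sigma^2$. The resulting process has unit noise, bounded drift, and inward drift of at least one outside the unit ball. Its generator applied to $\exp\sqrt{1+|x|^2}$ is bounded above. Thus the tracking error exceeds $w$ by time $t$ with probability at most $C(1+t/\sigma^2)e^{-2\Lambda}$. While the error is at most $w$ and $b_\sigma\in\mathcal M$, no failure occurs.

During a hold, each time window of a suitable fixed length brings the state within $O(\sigma^2)$ of the reference with probability at least $1/2$. From there, comparison with Brownian motion shows that it spends time $\sigma^C$ in the chosen cell with probability at least $\sigma^C$. By a Chernoff bound, all holds take polynomial time, except with probability $e^{-\sigma^{-3}}$. The number of cells and the travel times are also polynomial. Condition (2) gives (i).

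The remaining arguments are deterministic. They apply to any sequence of outcomes on this good event.

(ii) Pass to a subsequence along which the final sets $\mathcal M$ have a Hausdorff limit $\mathcal M_\infty$. This set is compact and contains $b$. By (10) at the origin, all its members have Jacobian $Db(0)$ there. By (F1) and compactness, the intersection of their ROAs is open.

Let $\mathcal R'$ be the component of this intersection that contains $0$. Each compact subset of $\mathcal R'$ eventually lies in $G$. Hence all limit models equal $b$ on $\overline{\mathcal R'}$.

A $b$-orbit cannot leave $\mathcal R'$. Up to its first exit it would be an orbit of every limit model, so the exit point would lie in all their ROAs, and hence in $\mathcal R'$. Thus $\overline{\mathcal R'}$ is forward invariant. The orbit of any $x\in\mathcal R(b)\cap\overline{\mathcal R'}$ is therefore common to all limit models, which gives $x\in\mathcal R'$. Since $\mathcal R(b)$ is connected, $\mathcal R'=\mathcal R(b)$.

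This proves the first claim. It also shows that every convergent sequence of remaining models is admissible.

Fix $\varepsilon$, let $y$ be the true saddle coordinate, and let $d$ be the supremum of $\max(y,0)$ over $U\setminus G$. By the first claim, $d\to0$. The true separatrix in $U$ lies within $Cd$ of $G$. The difference $\tilde y-y$ depends only on $z$, so (9) and (10) give
$$|\tilde y-y|\le C(\sigma^2+d)^s\quad\text{on }U$$
for every remaining model.

All points of $U$ with $y\ge Cw+C(\sigma^2+d)^s$ are therefore certified. Increasing $\xi$ connects them to $G$. Hence $d\le Cw+C(\sigma^2+d)^s$. Since $s>1$, we obtain $d\le Cw$ and $|\tilde y-y|\le Cw^s$.

(iii) Take remaining models $b_1,b_2$ and a typical failure of $b_1$. The time in $G$ contributes $o(1)$ to (8), by Lemma 4. By Lemma 2 and (ii), the path is outside $G$ only after $\theta$, and only when $Y\le Cw$. There, $|g|\le Cw^s$.

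Apply Lemma 3 to $\phi=g1_{G^c}/(Cw^s)$, truncated to the unit ball. The $Y_j$ on the relevant blocks form a geometric sum of size $O(w)$. Thus
$$|\log Z|\le C\frac{w^{s+1}}{\sigma^2}+C\frac{w^s\ell^6}{\sigma}+C\frac{w^{2s}\log(1/\sigma)}{\sigma^2}+o(1).$$
The hypothesis says that $w=o(\sigma^{2/(s+1)})$, so every term tends to zero. Moreover, $|y_2(X_\tau)|\le Cw^s=o(\sigma)$.

A cycle leaves $G$ with exponentially small probability, by (F2) and Lemma 2. Lemma 5, applied in both directions, gives $\mathcal T_1\sim\mathcal T_2$. ∎

## VI. Unavoidable Risk

Algorithm 1 leaves a layer of width about $\sigma^2\Lambda$ unexplored. We show that every equally safe experiment must do so, and that a change of the drift can be hidden in this layer.

**Theorem 2.** *Under Assumptions 1–3 and (2), with any finite $\bar u$, consider experiments of arbitrary duration whose risk under $b$ is at most $e^{-\Lambda}$. Set $r_0=\sigma^2\Lambda$, or $r_0=\sigma\sqrt\Lambda$ if they use no input.*

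*(i) There are models $b_\sigma\to b$ whose separatrices near $x^*$ are at least $cr_0^s$ from that of $b$, while the total variation distance between the laws of the data tends to zero.*

*(ii) The experiments cannot learn the lifetime unless $r_0^{s+1}=o(\sigma^2)$. That is, they need*
$$\Lambda=o\big((\log\mathcal T)^{s/(s+1)}\big),$$
*and, without inputs, $\Lambda=o\big((\log\mathcal T)^{(s-1)/(s+1)}\big)$.*

*Proof.* Let $\sigma^2\le r\le c_1r_0$. Let $y^{(r)}$ be the saddle coordinate of $b$, mollified at radius $r$. Define $b_\sigma=b+g$, where
$$g=-c_2r^s\,\chi(y^{(r)}/r)\,\chi_0\,n.$$
Both cutoffs are smooth with values in $[0,1]$. The function $\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\chi_0$ equals one on $B(x^*,\rho_1/2)$ and vanishes outside $B(x^*,\rho_1)$.

Derivatives of $g$ of order $k$ are $O(c_2r^{s-k})$. For small $c_2$, we thus have $b_\sigma\in\mathcal F$ and $b_\sigma\to b$.

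Suppose that the path enters the support of $g$ before failing. At that moment, $y\le3r$. Restart time, and consider the event
$$|\sigma W_t+C_1tn|\le r\quad\text{for all }t\le r.$$
For large $C_1$, it forces the path across $\Sigma$ under every input bounded by $\bar u$. The path stays in $U$, which we take disjoint from $\mathcal S_0$, so the experiment cannot stop first. By the Cameron–Martin formula, this event has probability at least $ce^{-Cr/\sigma^2}$. Without inputs, Lemma 1 gives the larger failure probability $ce^{-Cr^2/\sigma^2}$.

In either case, for small $c_1$, entering the support leads to failure with probability at least $ce^{-\Lambda/2}$. The support is therefore visited with probability $O(e^{-\Lambda/2})$. On paths that avoid it, the likelihood ratio equals one. The total variation distance thus tends to zero.

For (i), take $r=c_1r_0$. By (9), the coordinate $y_2$ of $b_\sigma$ is at most $-cr^s$ on the separatrix of $b$ near $x^*$.

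For (ii), suppose that $r_0\ge c\sigma^{2/(s+1)}$ along a subsequence, and take $r\asymp\sigma^{2/(s+1)}$. Apply Lemma 3 to $\phi=g/(c_2r^s)$. All main terms in part (a) are nonnegative. One complete block has $cr\le Y\le r/2$, so that $\phi=-n$ there, and it contributes at least $c'r$.

Every block that meets the support has $Y_j\le Cr$. The errors therefore sum to $O(\varepsilon^{1/3})r$, which is below $c'r/2$ for small $\varepsilon$. The final stage and the quadratic term contribute $o(1)$ to (8). Hence
$$\log Z\ge cr^{s+1}/\sigma^2-o(1)\ge L-o(1)$$
for a constant $L>0$.

Also $y_2(X_\tau)<0$ by (9), and the models coincide on a fixed neighborhood of the origin. Lemma 5 gives $\mathcal T(b)\ge(1-o(1))e^L\mathcal T(b_\sigma)$. Since the data are asymptotically indistinguishable, no estimator is consistent for both. ∎

## VII. Extension to Systems without Inputs

Without inputs, information about the boundary comes from cycles that almost fail. Set
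$$\alpha=\frac{s-1}{s+\max(1,\lambda/\mu)}.$$

**Lemma 6.** *Let $\Lambda=\sigma^{-2a}$ with $0<a<\alpha$. Suppose that admissible models $b_1,b_2$ agree on $G$, and that $P_1(\gamma<\zeta)\le e^{4\Lambda}p_1$. Then a typical failure of $b_1$ has $\log Z=o(1)$ and $y_2(X_\tau)=o(\sigma)$.*

*Proof.* Choose $a'\in(a,\alpha)$, and define
$$y_*=\sigma^{1-a'},\qquad r=y_*^{2m/(\lambda+m)},\qquad\Theta=y_*^2r^{s-1}/\sigma^2.$$
The inequality $a'<\alpha$ says exactly that $\Theta$ is a positive power of $\sigma$. We take $\varepsilon$ small enough that the losses in $\lesssim$ are negligible against this power and against $a'-a$.

Let $t_0=\lfloor\lambda^{-1}\log(1/y_*)\rfloor$, measured from $\theta$. Let $E$ be the event that the conditional probability of $\gamma<\zeta$ at this time exceeds $1/2$. Markov's inequality gives $P_1(E)\le2e^{4\Lambda}p_1$.

A typical failure has $Y_{t_0}\approx y_*$. From such a state, Lemma 1 gives $h\le e^{-5\Lambda}$. Typical failures in $E$ therefore have probability $o(p_1)$, and we discard them.

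Outside $E$, the path has stayed in $G$ until $t_0$. Moreover, with conditional probability at least $1/2$, it stays there until the cycle ends. It thus has a continuation $\psi$ that stays in $G$ until the cycle ends and whose noise increments, over the next $\sigma^{-1}$ unit intervals, are at most $\sigma\log(1/\sigma)$.

Extend the failing path $X$ beyond $\tau$ by its noise-free orbit in $\Sigma_1$. By Lemma 3, its noise increments after $t_0$ are $\lesssim y_*$. Variation of constants gives
$$|X_{t_0+t}-\psi_{t_0+t}|\lesssim y_*e^{\lambda t}$$
until the time $t_1$ at which $y_*e^{\lambda t_1}=r$.

The choice of $r$ ensures that $e^{-m(t_0+t_1)}\asymp r$. Hence $\psi_{t_0+t_1}$, and all of $X$ from that time on, lie within distance $\lesssim r$ of the saddle. Therefore
$$\operatorname{dist}(X_{t_0+t},G)\lesssim\min(y_*e^{\lambda t},r).$$
By (10),
$$|g(X_t)|\lesssim\Theta\sigma^2e^{\lambda t},\qquad t\ge t_0.\tag{11}$$

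Apply Lemma 3 to $g$, divided on each block by this bound and truncated to the unit ball. Each block contributes $\lesssim\Theta$ to the first term of (8). The second term is $\lesssim\Theta^2\sigma^2e^{2\lambda\tau}\lesssim\Theta^2$. There are $O(\log(1/\sigma))$ blocks, and Lemma 4 covers the time before $t_0$. Thus $\log Z=o(1)$.

Finally, insert (11) into (9), using boundedness of $g$ for times beyond $C\log(1/\sigma)$. This gives $|y_2(X_\tau)|\lesssim\Theta\sigma^2e^{\lambda\tau}\lesssim\Theta\sigma$. ∎

The observer does not know $\mathcal T$, so it must decide from the data when to stop.

> **Algorithm 2: Observation without inputs**
>
> At times $T=2^ke^{1/\sigma}$, $k=0,1,\dots$, choose any $\tilde b\in\mathcal M$. If $\mathcal T(\tilde b)\le Te^{2\Lambda}$, finish the current cycle, stop, and output $\mathcal T(\tilde b)$.

**Theorem 3.** *Let $\Lambda=\sigma^{-2a}$ with $0<a<1$.*

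*(i) Under Assumptions 1–3, if $a<\alpha$, Algorithm 2 learns the lifetime, and its risk is at most $e^{-\Lambda}$ for small $\sigma$.*

*(ii) For every $\lambda>\mu>0$, there is a planar system with these rates that satisfies Assumptions 1 and 2 for large $B$, and for which no experiment without inputs learns the lifetime at risk $e^{-\Lambda}$ if $a>\alpha$.*

*Proof.* Part (ii) is proved in the appendix. For (i), let $b_1=b_\sigma$ be the true drift, and fix a checking time $T\le4\mathcal T_1e^{-2\Lambda}$.

Call a cell meeting $\mathcal X$ *frequent* if, from every starting point, a cycle hits it with probability at least $\sigma^{-C_1}/T$. Let $G$ be the union of these cells. All cells meeting $B(0,3\sigma)$ are frequent. Harnack's inequality and a union bound over the other cells give
$$P_1(\gamma<\zeta)\le\sigma^{-C}/T.\tag{12}$$

Consider a cell within $\sigma^2$ of $G$. As in Theorem 1, each cycle spends time $\sigma^{C_2}$ in it with conditional probability at least $\sigma^{C_2-C_1}/T$, where $C_2$ does not depend on $C_1$. Except with probability $CT/\mathcal T_1$, the record contains $\lfloor T/H\rfloor$ complete cycles. For large $C_1$, a Chernoff bound shows that they fill all these cells, except with probability $e^{-\sigma^{-3}}$.

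Sum over the checking times. With probability $1-O(e^{-2\Lambda})$, at each such time, every remaining model agrees with $b_1$ on the corresponding $G$. On this event, take any sequence of checking times and models $b_2\in\mathcal M$. Pass to a subsequence with $b_2\to b_\infty$ and $\sigma^2\log T\to v\le V^*$.

By (10), $Db_\infty(0)=Db(0)$. By (F3) and the cycle count used for (5), every neighborhood of a point with $V<v$ eventually meets $G$. Hence $b_\infty=b$ on $\{V<v\}$.

Suppose that $v<V^*$. The closure of this set, together with $0$, is a compact subset of $\mathcal R(b_\infty)$. An escape for $b_\infty$ costs $v$ to reach its boundary and, by (F1), a further positive amount. By (F2), $\mathcal T_2\ge e^{(v+c)/\sigma^2}$, so the algorithm does not stop.

If $v=V^*$, then $b_2$ is admissible. Suppose that
$$T\ge e^{-2\Lambda}\min(\mathcal T_1,\mathcal T_2).\tag{13}$$
By (12), $P_1(\gamma<\zeta)\le e^{3\Lambda}\max(p_1,p_2)$. Lemmas 2 and 4 give
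$$P_2(\gamma<\zeta)\le2P_1(\gamma<\zeta)+3p_2.$$
Lemmas 5 and 6 thus apply to the model with the larger $p(0)$, and show that $p_1$ and $p_2$ are comparable. They then apply in both directions and give $\mathcal T_1\sim\mathcal T_2$.

The stopping condition implies (13), so the output is accurate. Condition (13) also holds at the checking time between $2\mathcal T_1e^{-2\Lambda}$ and $4\mathcal T_1e^{-2\Lambda}$, so the algorithm stops by then. By (5), its risk is at most $CHe^{-2\Lambda}\le e^{-\Lambda}$. ∎

## VIII. Discussion

The exponent $s/(s+1)$ has a simple interpretation. Noise overcomes a bounded input over a distance $r$ with probability about $e^{-cr/\sigma^2}$. An unexplored layer of that width hides a drift of size $r^s$, which changes the escape barrier by $r^{s+1}$. The lifetime is determined only if this change is small against $\sigma^2$.

By (5), observing for time $T$ and finishing the cycle has risk at most $CH(1+T)/\mathcal T$. Theorem 2 therefore also shows that learning without inputs requires time $\mathcal T^{1-o(1)}$.

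The results have several limits:

* They are asymptotic in $\sigma$, and concern experimental time rather than computation.
* Theorem 1 needs full actuation, which replaces the steering method assumed in [1]. Theorem 2 covers every bounded actuator.
* Algorithm 2 needs a choice of $a$ below $\alpha$. For $\mu<\lambda$, we prove optimality of $\alpha$ only in the worst case.
* Degenerate noise and noisy state measurements are not covered.

## IX. Conclusion

We determined the risk needed to learn the lifetime of a smooth system that escapes through a single hyperbolic saddle under small process noise. With strong bounded inputs, an algorithm in the style of [1] attains this limit in time polynomial in the logarithm of the lifetime. It also locates the boundary near the saddle to the best possible order. A longer experiment cannot improve either limit.

## Appendix

### Proof of Theorem 3(ii)

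*The system.* Put $k=\lambda/\mu>1$. We translate coordinates so that the saddle is $(0,0)$ and the stable equilibrium is $(3,1)$. Let
$$b(\xi,z)=\big(f_1(\xi),\ f_2(\xi)-\mu z\big),$$
with smooth functions chosen as follows:

* $f_1=\lambda\xi$ on $[-1,1]$. It is positive on $(0,3)$, has a simple zero at $3$, is negative beyond $3$, and is at most $-1$ beyond $4$.
* $0\le f_2\le\mu$, with $f_2=0$ for $\xi\le1$ and $f_2=\mu$ for $\xi\ge2$.

Let $\mathcal X$ be a large square, and cut off $b$ outside it. Then $\mathcal R(b)=\mathcal X\cap\{\xi>0\}$.

A path from the equilibrium to $(\xi,z)$ has action
$$2\int_\xi^3f_1+\frac12\int\big[(\dot\xi+f_1)^2+(\dot z-f_2+\mu z)^2\big]dt.$$
If the second term is small, the first coordinate, read backward from the endpoint, nearly follows $\dot\xi=f_1$ on any bounded time window.

If the endpoint has $\xi$ near $0$, such a path has spent a long final period in $\xi<1$, so $z$ is near $0$. This verifies Assumption 2, with $V^*=2\int_0^3f_1$. If the endpoint has $\xi=1/2$, the path spent a unit interval in $\xi\ge2$ a bounded time earlier, so $z\ge c$. Hence $V(1/2,z)\ge V^*-\lambda/4+c'$ for $z<c$.

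*Reduction to a linear process.* Choose $a'\in(\alpha,a)$, and define $r$ by $r^{1+k}=\sigma^{2-2a'}$. Then $r/\sigma$ grows polynomially.

Say that a cycle *enters* if it first reaches $\xi=1/2$ before $\tau\wedge H$, with $z=z_0\ge c$. Let $P_{\rm in}$ be the probability of this event, and set $E_\sigma=e^{-\lambda/(4\sigma^2)}$.

The scalar process $\xi$ reaches $r$ from $\xi_0\in\{1/2,1\}$ within time $H$ with probability at most $\exp(-(\lambda\xi_0^2-o(1))/\sigma^2)$. Combine this with (F2) and Lemma 2. Cycles that reach $\xi\le r$ without entering, or after returning to $\xi=1$, have probability $o(p)$. It remains to study the linear process started at $(1/2,z_0)$.

Gaussian conditioning gives
$$\xi_t=\tfrac12e^{-\lambda t}+2N\sinh\lambda t+\sigma O_t,\qquad z_t=z_0e^{-\mu t}+\sigma O'_t.\tag{14}$$
Here $N=\lim e^{-\lambda t}\xi_t$ is normal with mean $1/2$ and variance $\sigma^2/(2\lambda)$. The processes $O,O'$ are stable Ornstein–Uhlenbeck processes, independent of $N$ and of each other. With probability tending to one, both stay below $\log(1/\sigma)$ in absolute value until time $H$.

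The event $N\in[-2\sigma^2,-\sigma^2]$ then causes a failure. Conversely, after $\xi$ hits zero, $N\le0$ with probability $1/2$. Thus
$$c\sigma P_{\rm in}E_\sigma\le p\le CP_{\rm in}E_\sigma.\tag{15}$$

*Visits to the saddle are rare.* Gaussian tail bounds give
$$P(|\xi_t|\le2r,\ |z_t|\le2r)\le E_\sigma\exp\Big(\frac{2\lambda re^{-\lambda t}-\mu(z_0e^{-\mu t}-2r)_+^2}{\sigma^2}\Big).$$
The numerator is negative if $e^{-\mu t}\ge Cr$, and is at most $Cr^{1+k}$ otherwise.

A path that reaches the ball $B_r$ around the saddle remains in $B_{2r}$ for a fixed positive time with probability at least $1/2$. Integrating over time and using (15), a cycle visits $B_r$ before failing with probability at most
$$\sigma^{-C}\exp(C\sigma^{-2a'})\,p.$$

Now take an experiment of risk at most $e^{-\Lambda}$. Completing its last cycle adds at most $e^{-c/\sigma^2}$ to the risk, by (F1) and the duration bound in Lemma 2. Summing over the cycles that it begins, the probability of a visit to $B_r$ is at most
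$$\sigma^{-C}\exp(C\sigma^{-2a'})\big(e^{-\Lambda}+e^{-c/\sigma^2}\big)\to0.$$
The experiment therefore cannot detect a perturbation supported in $B_r$.

*A hidden perturbation changes the lifetime.* Let
$$b_\sigma=b-c_2r^s\chi(x/r)\,(1,0),$$
where $\chi\ge0$ is smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For small $c_2$, these models lie in $\mathcal F$ and converge to $b$.

Set $\Delta=c_3r^{s+k}$, and consider the event $N\in[\Delta/2,\Delta]$. Its probability is at least $\sigma^CE_\sigma e^{c\Delta/\sigma^2}$. Drive both systems with the same noise, and define $t_1$ by $z_0e^{-\mu t_1}=r/4$, so that $e^{-\lambda t_1}\asymp r^k$.

By (14), the perturbation acts only for a bounded time before $t_1+1$. Throughout $[t_1,t_1+1]$, the perturbed state therefore has $|z|\le r/3$ and $|\xi|=o(r)$, so $\chi=1$. For small $c_3$, this interval lowers the first coordinate at all later times by at least $2\Delta e^{\lambda t}$. That coordinate is then at most
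$$\tfrac12e^{-\lambda t}-\Delta e^{\lambda t}+\sigma O_t.$$
It becomes negative before reaching $1$, which is a failure.

By (15), the failure probability per cycle increases by a factor of at least $\sigma^Ce^{c\Delta/\sigma^2}$. Since $a'>(s-1)/(s+k)$, the ratio $\Delta/\sigma^2$ grows polynomially. Part 3 of Lemma 2 gives $\mathcal T(b_\sigma)/\mathcal T(b)\to0$. The data are asymptotically indistinguishable, so the experiment cannot learn the lifetime. ∎
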